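# Random and Systematic Scans for Two-Component Gibbs Samplers in Total Variation

Claude

*Autonomous unpublished manuscript*

*Abstract.* Diaconis, Khare and Saloff-Coste bounded the total variation distance of the beta/binomial random scan by writing it as a mixture of systematic scans. We prove converses to the resulting convexity bound for arbitrary two-component samplers and arbitrary selection probabilities. They give the exact exponential rate in total variation, the exact factor between mixing times, and a formula for limit profiles. For the original example we also find the sharp constant.

## 1. RATES FOR RANDOM SCAN SAMPLERS

Let $x$ be Binomial$(n,\theta)$ with $\theta$ uniform. Start at $(n,\theta)$ with $\theta\ge\frac12$, and toss a fair coin to choose each update. Proposition 1 of [5] places the distance to stationarity after $\ell$ steps between

$$\frac13\Big(1-\frac1{n+2}\Big)^\ell\qquad\text{and}\qquad 3e^{-(\ell-1)/8}+10\sqrt{\frac{n+2}{n}}\Big(\frac12+\frac12\sqrt{\frac n{n+2}}\Big)^{\ell-1},$$

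the upper bound requiring $\ell\ge 3n/4$. The method behind the upper bound is general: repeated updates collapse, and total variation is convex. The lower bound needs a bounded eigenfunction. A mixture can be far closer to stationarity than its components, so it is not clear what survives in other models.

Let $P$ be any probability on $\mathcal X\times\Theta$, with marginals $m,\pi$ and fixed versions $\pi(\cdot\mid x)$, $f_\theta$ of the conditional laws. The kernel $P_1$ redraws $\theta$ and $P_2$ redraws $x$. The random scan is $\bar K=\alpha P_1+(1-\alpha)P_2$, with $0<\alpha<1$. A *sweep* of the systematic scan is $P_2$ followed by $P_1$.

The $x$-chain $K$ goes $x\to\theta\to x'$. It is self-adjoint and nonnegative on $L^2(m)$. Let $\beta_*$ be its norm on functions of mean zero, and put

$$\kappa=\alpha(1-\alpha),\qquad \lambda(z)=\tfrac12\Big(1+\sqrt{1-4\kappa(1-z)}\Big).$$

Write $\|\cdot\|$ for total variation and $C$ for universal constants. Let $d(k)$ be the distance to $P$ after $k$ sweeps, and $\bar d(\ell)$ the distance after $\ell$ random updates. Both are nonincreasing. We treat two settings together.

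- *Given start.* Both scans start with $x$ drawn from an arbitrary law $\mu$, possibly a point mass, and $\theta$ drawn from $\pi(\cdot\mid x)$.
- *Worst start.* Both distances are suprema over all starting pairs.

Our main result, Proposition 1, is a multiplicative two-sided comparison of $\bar d$ with $d$, valid at all times. It implies that a worst-start rate $r$ per sweep becomes exactly $\lambda(r)$ per random update. Qin and Jones [13] proved this formula for $L^2$ rates, which can differ from total variation rates. Section 4 treats mixing times and profiles, and Section 5 returns to the beta/binomial.

## 2. COUNTING SWEEPS

Let $I_1,I_2,\ldots\in\{1,2\}$ be the chosen updates. Let $N_\ell$ count the occurrences of the pattern $21$ in $I_1\cdots I_\ell$, and let $S_j$ be the time at which the $j$th occurrence is completed. Put

$$G_\ell(z)=Ez^{N_\ell},\qquad B(\ell)=E\,d(N_\ell),\qquad t=\kappa(\ell-1).$$

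LEMMA 1.

(i) *$G_\ell(z)=\prod_{1\le j\le \ell/2}(1-\xi_j(1-z))$, where $\xi_j=4\kappa\cos^2\frac{j\pi}{\ell+1}$. Thus $N_\ell$ is distributed as a sum of independent Bernoulli variables. For $\ell\ge2$ it has mean $t$ and variance $(1-3\kappa)t+2\kappa^2\in[t/4,t]$.*

(ii) *For $0<z\le1$, $\lambda(z)^\ell\le G_\ell(z)\le z^{-1/2}\lambda(z)^\ell$.*

(iii) *The count starts afresh at each $S_j$. For $0<z\le 1$,*
$$\Pr(S_j=n+2)=\kappa\Pr(N_n=j-1),\qquad E\lambda(z)^{-S_j}=z^{-j}.$$

PROOF. If $I_{n+1}I_{n+2}=21$, then $N_{n+1}=N_n$ and $N_{n+2}=N_n+1$. This gives the first formula in (iii) and the recurrence $G_{n+2}=G_{n+1}-\kappa(1-z)G_n$, with $G_0=G_1=1$. Since $\lambda=\lambda(z)$ solves $\lambda(1-\lambda)=\kappa(1-z)$,

$$G_\ell(z)=\sum_{i=0}^\ell\lambda^i(1-\lambda)^{\ell-i}=\frac{\lambda^{\ell+1}-(1-\lambda)^{\ell+1}}{2\lambda-1}.$$

Now (ii) follows from $(2\lambda-1)^2\ge z$.

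The polynomial $G_\ell$ has degree at most $\ell/2$. It vanishes when $\lambda/(1-\lambda)=e^{2\pi ij/(\ell+1)}$, that is, when $\xi_j(1-z)=1$. This proves the factorization. The moments follow by summing the pattern indicators, of which adjacent ones are disjoint and all other pairs independent.

Finally, $S_1$ is a sum of independent geometric variables with parameters $1-\alpha$ and $\alpha$. Hence $E\lambda^{-S_1}=\kappa/((\lambda-\alpha)(\lambda-1+\alpha))=1/z$. $\square$

The first half of the next lemma is the argument of [5].

LEMMA 2. *In both settings, $\bar d(\ell)\le B(\ell)$. Moreover, there is a family $\mathcal M$ of probabilities on $\mathcal X$ such that*

$$d(k+1)=\sup_{\nu\in\mathcal M}\|\nu K^k-m\|,\qquad \sup_{\nu\in\mathcal M}\|\nu G_\ell(K)-m\|\le\bar d(\ell).\tag{1}$$

PROOF. Since $P_i^2=P_i$, the scan reduces to $N_\ell$ sweeps, possibly preceded by $P_1$ and possibly followed by $P_2$. An initial $P_1$ preserves a given start and is harmless for the worst start. A final $P_2$ cannot increase the distance. Convexity gives $\bar d\le B$.

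For a given start, take $\mathcal M=\{\mu K\}$. Here $d(k)=\|\mu K^k-m\|$. Drawing a new $x$ from the $\theta$-coordinate of the random scan at time $\ell$ produces the law $\mu KG_\ell(K)$, which proves (1).

For the worst start, take $\mathcal M=\{f_\theta:\theta\in\Theta\}$. The first identity follows by performing one sweep. Now start the random scan from $f_\theta\otimes\delta_\theta$, which is invariant under $P_2$. Its $x$-coordinate takes one step of $K$ for each pattern $12$. By reversing the word, the number of these patterns has the law of $N_\ell$. So the $x$-marginal is $f_\theta G_\ell(K)$. $\square$

We also use Starr's maximal inequality [15] (see also [2, Theorem 2.3]). Applied to the reversible chain that alternates between $\mathcal X$ and $\Theta$, whose square on $\mathcal X$ is $K$, it states that

$$\Big\|\sup_{n\ge0}|K^ng|\Big\|_2\le2\|g\|_2,\qquad g\in L^2(m).\tag{2}$$

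Its use for mixing times goes back to Basu, Hermon and Peres [2].

## 3. A COMPARISON AT ALL TIMES

### 3.1 Two-Sided Bounds

Fix $\beta\in(0,1)$ with $\beta\ge\beta_*$, and write $\lambda=\lambda(\beta)$. For a sequence $h$ with values in $[0,1]$, define its *envelope* by

$$h^\sharp(\ell)=\max\Big\{\lambda^\ell,\ \max_{0\le i\le\ell}\lambda^{\ell-i}h(i)\Big\}.$$

PROPOSITION 1. *For every two-component sampler, every $\alpha$ and every $\ell$, in either setting,*

$$\bar d^\sharp(\ell)\ \le\ B^\sharp(\ell)\ \le\ C\beta^{-5/2}\,\bar d^\sharp(\ell)\,\log^3\!\frac{e}{\bar d^\sharp(\ell)}.$$

REMARK. One may always take $\beta\ge\frac12$, and the constant is then universal. Nothing depends on the size of the state space, the initial law or $\alpha$.

Passing to envelopes costs nothing for geometric bounds. If $A\ge1$ and $s\ge\lambda$, then $h(\ell)\le As^\ell$ holds for all $\ell$ exactly when $h^\sharp(\ell)\le As^\ell$ does. Example 2 shows that the envelopes cannot simply be omitted. We do not claim that the power 3 is best.

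The proof replaces the bounded eigenfunction by a sequence of nonnegative functions. They dominate a given test function and evolve under $K$ up to uniformly small errors.

PROOF OF PROPOSITION 1. The first inequality follows from Lemma 2. We prove the second in three steps.

*Step 1: test functions.* Fix a measurable $U\subset\mathcal X$. Put $g=1_U-m(U)$ and $O_j=\sup_{n\ge j}|K^ng|$. Then $0\le O_j\le1$ and $O_j\le KO_{j-1}$ everywhere. Since $\|g\|_2\le\frac12$, (2) gives $\|O_j\|_2\le\beta^j$. Define $\Phi_0=O_0$ and

$$b_j=(1-\beta)\,m(\Phi_{j-1}),\qquad \Phi_j=\max\{K\Phi_{j-1}-b_j,\ O_j\}.$$

We have $K\Phi_{j-1}\ge KO_{j-1}\ge O_j$. Therefore the error $c_j=K\Phi_{j-1}-\Phi_j$ satisfies

$$0\le c_j\le b_j\quad\text{everywhere}.\tag{3}$$

We claim that

$$\|\Phi_j\|_2\le a_j:=\beta^j+j(1-\beta)\beta^{j-1}.\tag{4}$$

This holds for $j=0$. For the induction, put $\Psi=K\Phi_{j-1}-b_j$. Its mean is $\beta\,m(\Phi_{j-1})$, and $K$ contracts the centered part by at least the factor $\beta$. Hence $\|\Psi\|_2\le\beta a_{j-1}$.

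Wherever $\Phi_j\ne\Psi$, we have $\Phi_j=O_j$ and $0<O_j-\Psi\le b_j$. There $\Phi_j^2-\Psi^2\le2b_jO_j$. Integrating,

$$\|\Phi_j\|_2^2\le\beta^2a_{j-1}^2+2(1-\beta)a_{j-1}\beta^j\le\big(\beta a_{j-1}+(1-\beta)\beta^{j-1}\big)^2=a_j^2 .$$

*Step 2: averaging over the scan.* Let $\nu\in\mathcal M$ and $\sigma_n=\nu K^n-m$. Iterating $\Phi_j=K\Phi_{j-1}-c_j$ gives

$$\nu(\Phi_n)=m(\Phi_n)+\sigma_n(\Phi_0)-\sum_{j=1}^n\sigma_{n-j}(c_j).\tag{5}$$

Put $n=N_\ell$ and take expectations. If $n\le k$, then $\Phi_n\ge|K^kg|$. So the left side is at least $\Pr(N_\ell\le k)\,|\sigma_k(U)|$.

On the right, $\|E\sigma_{N_i}\|\le\bar d(i)$ by (1). By Lemma 1(iii),

$$E\big[1_{\{j\le N_\ell\}}\sigma_{N_\ell-j}\big]=\kappa\sum_{n=0}^{\ell-2}\Pr(N_n=j-1)\,E\sigma_{N_{\ell-2-n}}.$$

Write $\gamma=\kappa(1-\beta)$ and $A_n=Ea_{N_n}$. Use (3) and (4), and then take the supremum over $U$ and $\nu$. For all $k$ and $\ell$ this yields

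$$\Pr(N_\ell\le k)\,d(k+1)\le\bar d(\ell)+A_\ell+\gamma\sum_{n=0}^{\ell-2}A_n\,\bar d(\ell-2-n).\tag{6}$$

*Step 3: estimates.* The factorization in Lemma 1 gives $G_n'(\beta)/G_n(\beta)\le\kappa n/\beta$. Thus

$$A_n=G_n(\beta)+(1-\beta)G_n'(\beta)\le\beta^{-3/2}(1+n\gamma)\lambda^n.$$

Also $\gamma=\lambda(1-\lambda)\le\frac14$ and $\frac12\le\lambda\le e^{-\gamma}$.

Put $\delta=\bar d^\sharp(\ell)$ and $L=\log(e/\delta)$. Since $\lambda^\ell\le\delta$ and $y\log(e/y)$ increases on $(0,1]$, we have $A_\ell\le\beta^{-3/2}\delta L$. Next,

$$\lambda^n\bar d(\ell-2-n)\le\min(e^{-n\gamma},4\delta).$$

Splitting the sum in (6) at $n\gamma=L$ now shows that

$$\Pr(N_\ell\le k)\,d(k+1)\le M:=C\beta^{-3/2}\delta L^2,$$

where we take $C\ge1$.

Let $F$ be the distribution function of $N_\ell$. Then $\Pr(F(N_\ell)\le y)\le y$, and $M\ge\delta$. Hence

$$E\,d(N_\ell+1)\le\int_0^1\min(1,M/y)\,dy\le ML=C\beta^{-3/2}\delta L^3.\tag{7}$$

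The envelope satisfies $\delta\le\bar d^\sharp(\ell-i)\le\lambda^{-i}\delta$. So (7) at time $\ell-i$ gives the bound $C\beta^{-3/2}\lambda^{-i}\delta L^3$. Conditioning on $S_1$ and using $E\lambda^{-S_1}=1/\beta$,

$$B(\ell)\le\Pr(N_\ell=0)+\sum_{i\le\ell}\Pr(S_1=i)\,E\,d(N_{\ell-i}+1)\le G_\ell(\beta)+C\beta^{-5/2}\delta L^3.$$

Here $G_\ell(\beta)\le\beta^{-1/2}\delta$. Applying the resulting bound at each time $\ell-i$ gives $\lambda^iB(\ell-i)\le C\beta^{-5/2}\delta L^3$, as required. $\square$

### 3.2 The Exact Rate

COROLLARY 1. *Let $r=\limsup d(k)^{1/k}$ and $\bar r=\limsup\bar d(\ell)^{1/\ell}$. In either setting,*

$$\max\{\bar r,\lambda(\beta_*)\}=\lambda(\max\{r,\beta_*\}).$$

*For the worst start with $\beta_*>0$, this reduces to $\bar r=\lambda(r)$.*

PROOF. The function $\lambda(\cdot)$ is continuous and strictly increasing on $[0,1]$, with $\lambda(1)=1$. If $\max\{r,\beta_*\}<s<1$, then $\bar d(\ell)\le B(\ell)=O(G_\ell(s))$. So $\bar r\le\lambda(s)$.

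Conversely, suppose $\max\{\bar r,\lambda(\beta_*)\}<\lambda(s)<1$. Proposition 1 with $\beta=s$ gives $B(\ell)=O(\ell^3\lambda(s)^\ell)$. Since $N_{S_k}=k$, for $s<s'<1$ we have

$$\sum_kd(k)\,s'^{-k}=\sum_kd(k)\,E\lambda(s')^{-S_k}\le\sum_\ell\lambda(s')^{-\ell}B(\ell)<\infty.$$

Thus $r\le s$, which proves the identity.

For the worst start, let $\Pi g=m(g)$. By (1), the operators $K^k-\Pi$ and $KG_\ell(K)-\Pi$ have $L^\infty$ norms at most $2d(k)$ and $2\bar d(\ell)$. Self-adjointness and the Riesz–Thorin theorem give the same bounds on $L^2$. Hence $\beta_*^k\le2d(k)$ and $\beta_*G_\ell(\beta_*)\le2\bar d(\ell)$. So $r\ge\beta_*$ and $\bar r\ge\lambda(\beta_*)$. $\square$

EXAMPLE 1. This adapts a construction of Pak (see [11, Chapter 18]). Take a bivariate normal law with squared correlation $\beta_0\in(0,1)$ and $x$-chain $K_0$. Independently, with probability $c\in(0,1)$, replace $\theta$ by a blank symbol. Then $K=(1-c)K_0+c\Pi$, so $\beta_*=(1-c)\beta_0$. From the worst start, however, $d(k+1)=(1-c)^k$. The random scan therefore has total variation rate $\lambda(1-c)$, strictly larger than its $L^2$ rate $\lambda(\beta_*)$.

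EXAMPLE 2. Cancellation does occur below the envelope. Take $\alpha=\frac12$ and $\ell$ large. On the path $0,1,\ldots,4\ell+1$, let the even vertices be the values of $x$ and the odd ones the values of $\theta$. Give the edge $\{i,i+1\}$ mass proportional to $\eta^i$, where $\eta=4^{-\ell}$. Start from

$$\mu=m+\epsilon\,2^{-\ell}\sum_{a=0}^\ell(-1)^a\binom\ell a\delta_{2\ell+2a},\qquad\epsilon=\min_xm(x).$$

Away from the ends, each update other than a repeat moves down one edge, except with probability at most $\eta$. Hence $B(\ell)\ge\epsilon/3$.

The number of such updates is Binomial$(\ell,\frac12)$. Up to an error $O(\epsilon\ell\eta)$, then, $2\bar d(\ell)/\epsilon$ is the sum of the absolute coefficients of $4^{-\ell}(1-z^2)^\ell(1+z)^\ell$. By Parseval's identity this sum is at most $\sqrt{3\ell+1}\,(4/(3\sqrt3))^\ell$. Thus $B(\ell)/\bar d(\ell)$ grows exponentially in $\ell$, although $\log(1/B(\ell))=O(\ell^2)$.

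## 4. MIXING TIMES AND PROFILES

For distances of order one we can dispense with envelopes and logarithmic factors. Both proofs in this section use the following decomposition. Fix $\ell$ and $\nu\in\mathcal M$, and write $N=N_\ell$ and $u=\nu G_\ell(K)$. Multiply the measure $\Pr(N=k)\,\nu K^k$ by $d(u\wedge m)/du$, and let $w_k$ be the density of the result with respect to $m$. By (1),

$$0\le w_km\le\Pr(N=k)\,\nu K^k,\qquad\sum_kw_k\le1,\qquad\sum_km(w_k)\ge1-\bar d(\ell).\tag{8}$$

### 4.1 The Factor Between the Scans

PROPOSITION 2. *In either setting, with no assumption on $\beta_*$, for integers $0\le j<t<k$,*

$$d(k)-\frac{4\sqrt{t+1}}{k-t}\ \le\ \bar d(\ell)\ \le\ d(j)+e^{-(t-j)^2/(2t)}.$$

REMARK. Let $\tau(\epsilon)$ and $\bar\tau(\epsilon)$ be the first times at which $d$ and $\bar d$ are at most $\epsilon$. For $0<\eta<\min(\epsilon,1-\epsilon)$, put $\tau_\pm=\tau(\epsilon\pm\eta)$. When these are finite, the proposition gives

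$$\tau_+-C\eta^{-1}\sqrt{\tau_++1}\ \le\ \kappa\,\bar\tau(\epsilon)\ \le\ \tau_-+C\eta^{-1}\sqrt{\tau_-+1}.$$

So a family of systematic scans has cutoff at $t_n\to\infty$ if and only if the random scans have cutoff at $t_n/\kappa$. In this first-order sense $\alpha=\frac12$ is best in every model, and one sweep is then worth four random updates.

The figure of two suggested in [5] comes from a slip in expanding the eigenvalue, which equals $1-\frac1{2(n+2)}+O(n^{-2})$.

The proof of the lower bound adapts the argument of Hermon and Peres [9, Proposition 1.5] for lazy and averaged chains.

PROOF OF PROPOSITION 2. The upper bound is $B(\ell)\le d(j)+\Pr(N<j)$, combined with Chernoff's inequality.

For the lower bound, put $k_0=\lfloor t\rfloor$ and $n=\lfloor(k-1-k_0)/2\rfloor$. Then $E(N-k_0)^2\le t+1$ and $n+1\ge(k-t)/2$. For any set $U$, (8) gives

$$\nu K^{k_0+2n}(U)\ge\sum_{i\le k_0+n}m\big(w_i\,K^{k_0+2n-i}1_U\big).\tag{9}$$

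Let $\phi=\sup_{i\ge n}|K^{i+1}1_U-K^i1_U|$. The spectrum of $K$ lies in $[0,1]$, where $y^n(1-y)\le1/(n+1)$. So (2) gives $\|\phi\|_2\le1/(n+1)$.

Replacing every power of $K$ on the right of (9) by $K^{2n}$ costs at most $m(\psi\phi)$, where $\psi=\sum_i|i-k_0|w_i$. By (8) and Cauchy–Schwarz,

$$m(\psi^2)\le\sum_i(i-k_0)^2m(w_i)\le t+1.$$

After the replacement, the sum is at least $m(U)-\bar d(\ell)-\Pr(N>k_0+n)$. The last probability is at most $\sqrt{t+1}/(n+1)$. Hence

$$\|\nu K^{k_0+2n}-m\|\le\bar d(\ell)+\frac{2\sqrt{t+1}}{n+1}.$$

Take the supremum over $\nu$, and note that $k_0+2n+1\le k$. $\square$

### 4.2 When Convexity Is an Equality

PROPOSITION 3. *For a given start, if $y=(1-\beta_*)\sqrt t\ge2$, then*

$$0\le E\,d(N_\ell)-\bar d(\ell)\le\frac{C\log y}{y}.$$

REMARK. This determines limit profiles. Fix $\alpha$. Consider samplers and starts with $(1-\beta_*)\sqrt{t_n}\to\infty$ and $d(\lfloor t_n+a\sqrt{t_n}\rfloor)\to F(a)$ for almost every $a$. If $\kappa\ell_n=t_n+a\sqrt{t_n}+o(\sqrt{t_n})$, then Lemma 1(i) and the central limit theorem give

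$$\bar d(\ell_n)\to E\,F\big(a+\sqrt{1-3\kappa}\,Z\big),\qquad Z\sim N(0,1).$$

For instance, in the standard bivariate normal model $K^k(x,\cdot)=N(\beta_*^kx,1-\beta_*^{2k})$. As $x\to\infty$, the systematic scan mixes at time $\log x/\log(1/\beta_*)$ with a bounded window. The random scan has a Gaussian profile, with a window of order $\sqrt{\log x}$.

PROOF OF PROPOSITION 3. Here $\nu=\mu K$. Let $s=\lceil2\log y/(1-\beta_*)\rceil$, and split the nonnegative integers into blocks $J_i=[is,(i+1)s)$. Put $Q_i=\Pr(N\in J_i)$ and $W_i=\sum_{k\in J_i}w_k$. By (8), $\|W_i\|_2^2\le m(W_i)\le Q_i$.

For a set $U$, let $\phi=\sup_{n\ge s}|K^n1_U-m(U)|$. By (2), $\|\phi\|_2\le\beta_*^s\le y^{-2}$. With $j=(i+2)s$,

$$Q_i\,\nu K^j(U)\ge\sum_{k\in J_i}m(w_kK^{j-k}1_U)\ge m(W_i)\,m(U)-y^{-2}\sqrt{Q_i}.$$

Optimizing over $U$ gives $Q_i\,d(j+1)\le Q_i-m(W_i)+y^{-2}\sqrt{Q_i}$. Summing over $i$,

$$E\,d(N+2s+1)\le\bar d(\ell)+y^{-2}\sum_i\sqrt{Q_i}.$$

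Put $v=1+\sqrt t/s\le Cy$. Then $\sum_iQ_i(i-t/s)^2\le v^2$. Cauchy–Schwarz with the weights $1+(i-t/s)^2/v^2$ gives $\sum_i\sqrt{Q_i}\le C\sqrt v$.

It remains to remove the shift. By Lemma 1(i), $|Ee^{i\omega N}|\le e^{-t(1-\cos\omega)/4}$, so $\max_k\Pr(N=k)\le C/\sqrt t$. Since $d$ is nonincreasing with values in $[0,1]$,

$$E\,d(N)-E\,d(N+2s+1)\le(2s+1)\max_k\Pr(N=k)\le\frac{C\log y}{y}.\qquad\square$$

## 5. THE BETA/BINOMIAL CHAIN

Return to the opening example, with $\alpha=\frac12$. Put $\rho=\sqrt{n/(n+2)}$ and $\lambda=(1+\rho)/2$.

PROPOSITION 4. *For all $n\ge1$, $\ell\ge1$ and $\theta\ge\frac12$,*

$$\frac\theta2\,\lambda^\ell\le\|\bar K^\ell_{n,\theta}-P\|\le\frac54\,\lambda^\ell .$$

*Moreover, with a universal implied constant,*

$$\|\bar K^\ell_{n,\theta}-P\|=\frac{3\theta}4\,\lambda^\ell\Big(1+O\big(n^{-1/2}+e^{-\ell/(2n+4)}\big)\Big).$$

REMARK. For $n=100$ and $\theta=1$, reaching distance $0.01$ takes between 793 and 978 steps. The bounds quoted in Section 1 give 356 and 1402. The eigenfunction argument below is essentially that of [5], whose proof already identifies the rate $\lambda$.

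PROOF OF PROPOSITION 4. We use the diagonalization of [4, Sections 3 and 4.1]. The orthonormal Hahn polynomials $p_j(x)$ and shifted Legendre polynomials $q_j(\theta)$ satisfy, for $j\le n$,

$$E[p_j\mid\theta]=\rho_jq_j,\qquad E[q_j\mid x]=\rho_jp_j,\qquad\rho_j^2=\prod_{i=1}^j\frac{n+1-i}{n+1+i}.$$

We have $|q_j|\le q_j(1)=\sqrt{2j+1}$, and so $p_j(n)=\rho_j\sqrt{2j+1}$. The inequality $\frac{1-iy}{1+iy}\le(\frac{1-y}{1+y})^i$, with $y=1/(n+1)$, gives $\rho_j\le\rho^{j(j+1)/2}$.

The functions $p_1\pm q_1$ are eigenfunctions of $\bar K$ with eigenvalues $\lambda$ and $1-\lambda$. Since $\lambda^\ell-(1-\lambda)^\ell\ge\rho\lambda^\ell$,

$$\bar K^\ell p_1(n,\theta)\ge\tfrac12\big(p_1(n)+\rho\,q_1(\theta)\big)\lambda^\ell=\sqrt3\,\rho\,\theta\,\lambda^\ell.$$

The range of $p_1$ has length $2\sqrt3\rho$. This proves the lower bound.

Now condition on the scan, and let $R$ be its number of runs. Then $V=R-1+1_{\{I_1=1\}}$ is Binomial$(\ell,\frac12)$. Put $u=\rho^V$. Let $\varphi_j$ denote $p_j$ or $q_j$, according to its argument. Let $z$ and $z'$ be the coordinates held fixed in the first and last updates. Unless $V=0$, the conditional law has density

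$$1+\sum_{j=1}^n\rho_j^{R-1}\varphi_j(z)\varphi_j(z')$$

with respect to $P$. The $j$th coefficient is at most $\sqrt{2j+1}\,u^{j(j+1)/2}$ in absolute value.

For $u\le\frac45$ we have $\sum_{j\ge1}(2j+1)u^{j(j+1)}\le6u^2$. By Cauchy–Schwarz, the conditional distance is then at most $\frac54u$. For $u>\frac45$ that bound is trivial. Since $Eu=\lambda^\ell$, the upper bound follows.

The same two cases show that replacing the conditional law by the terms with $j\le1$ costs at most $Cu^3$. Further,

$$Eu^3=\lambda^\ell\big(1-\rho(1-\rho)\big)^\ell\le\lambda^\ell e^{-\ell/(2n+4)}.$$

The terms with $j=1$ average to $ap_1+bq_1$, where $a,b\ge0$ and

$$a+b=\tfrac{\sqrt3}2(\rho+2\theta-1)\lambda^{\ell-1}=\sqrt3\,\theta\lambda^\ell\big(1+O(1/n)\big).$$

Finally, $\|q_1\|_1=\sqrt3/2$ and $\|p_1-q_1\|_2^2=2(1-\rho)=O(1/n)$, with norms taken under $P$. So $\frac12\|ap_1+bq_1\|_1=\frac34\theta\lambda^\ell(1+O(n^{-1/2}))$. $\square$

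## 6. OTHER COMPARISONS OF SCANS

For two components, the closest earlier result is the $L^2$ identity of Qin and Jones [13]. Andrieu [1] compares asymptotic variances, and Guo, Kara and Zhang [7] compare relaxation times for bipartite models. Nestoridi and Olesker-Taylor [12] find a limit profile for the $x$-chain of a binomial location model. Hermon and Peres [9] compare time changes of a reversible chain with additive errors, which are too large to detect the rate in Corollary 1.

For many components, spectral gaps of the two scans are compared by Chlebicka, Łatuszyński and Miasojedow [3], Gaitonde and Mossel [6] and Kwon [10]. The usual passage from a gap to total variation costs the logarithm of the smallest stationary mass. This is unavailable even in the beta/binomial example. The examples of Roberts and Rosenthal [14] and He et al. [8] show that no single factor relates the mixing times when there are many components.

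Two questions remain for two components. One is the best logarithmic factor in Proposition 1. The other concerns special initial laws that converge faster than $\beta_*^k$, whose exact random scan rate Corollary 1 does not identify.
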